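# A PRÉKOPA THEOREM FOR CERTAINTY EQUIVALENTS AND THE DUALITY OF STOCHASTIC LINEAR PROGRAMS WITH RECOURSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $u$ be a utility with a continuous positive derivative on an open interval. We determine when its certainty equivalent is concave in the decision for every payoff that is jointly concave in the decision and a log-concave random vector. This happens if and only if one explicit function of two real variables is convex, and it suffices to test the inventory problem with uniform demand. Under the usual constraint qualification, the same condition is necessary and sufficient for all linear programs with recourse and log-concave right-hand side to have no duality gap. The condition is met by the risk-averse utilities with concave risk tolerance, by $e^t$ (Prékopa's theorem), and by many utilities of neither kind.

**KEY WORDS:** Stochastic Linear Programming; Certainty Equivalent; Log-Concave Distributions; Penalty Functions

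## 1. INTRODUCTION

Take a linear program whose right-hand side $\xi\in R^d$ is observed only after the decision $x\in R^n$ has been made. Its payoff is

$$f(x,\xi)=c^tx+\max\{q^tz:\ Wz\le \xi-Tx\}.\tag{1.1}$$

All data except $\xi$ are fixed, so $f$ is concave in $(x,\xi)$ jointly. A decision maker with utility $u$ values a random payoff $Y$ at its certainty equivalent $C(Y)=u^{-1}Eu(Y)$, and solves

$$\text{(CE-P)}\qquad \sup\{V(x):=C(f(x,\xi)):\ Ax\le b,\ x\in X\},$$

where $X$ is a polytope. Ben-Tal and Teboulle [2] studied this formulation for the payoff $c^tx$ with random $c$. They observed that its Lagrangian dual is a penalized linear program:

$$\text{(CE-D)}\qquad \inf_{y\ge0}\{b^ty+P_u(y)\},\qquad P_u(y)=\sup_{x\in X}\{V(x)-y^tAx\}.$$

This duality rests on the concavity of $V$, which does not follow from that of $u$. The same concavity is needed when certainty equivalents are added over agents or nested over time. Two classical results provide it.

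(i) Let $r=-u''/u'$. If $r>0$ and the risk tolerance $1/r$ is concave (a *CRT-utility*), then $V$ is concave whatever the distribution. For arbitrary distributions the concavity of $1/r$ cannot be dropped. See [2], [3] and, earlier, Hardy, Littlewood and Pólya [7, §3.16].

(ii) If $u(t)=e^t$ and $\xi$ is log-concave, then $V$ is concave. This is Prékopa's theorem [12].

The first result concerns risk averters and the second a risk seeker. Our purpose is to find *all* utilities for which $V$ is concave whenever $f$ is jointly concave and $\xi$ is log-concave. For $u$ with a continuous positive derivative, the answer is that

$$K(a,w)=\frac1{u'(w)}\int_a^w(t-a)\,u'(t)\,dt\qquad(a\le w)\tag{1.2}$$

must be convex. This class goes well beyond (i) and (ii). For example:

- It contains $\sinh t$ on $(0,\infty)$. Thus $\operatorname{arsinh}E\sinh f(x,\xi)$ is concave for positive, jointly concave $f$ and log-concave $\xi$, provided the expectations are finite.
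- It contains Bell's utility $t-e^{-t}$ on $(0,\infty)$, whose risk tolerance is strictly convex.
- It contains every finite sum of power utilities on $(0,\infty)$ whose relative risk aversions are nonnegative and differ by at most one. When the largest of them is at least two, a wider spread is impossible. Condition (i) would require them to be equal.

The extensions of (ii) by Borell [4] and by Brascamp and Lieb [5] use different powers inside and outside the integral, so they do not concern certainty equivalents. For *normal* $\xi$ more is known. Ehrhard's inequality [6] covers the normal distribution function as a utility, and Ivanisvili [9] studies general Gaussian inequalities of this type. Ishige, Salani and Takatsu [8] arrive at the convexity of $r$ in the corresponding problem for the heat flow. We shall see that for log-concave distributions the convexity of $r$ is necessary but not sufficient. Recent work on quasi-arithmetic means and Wasserstein barycenters [14] uses the distribution-free criterion. We know of no earlier characterization for the log-concave class.

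Two limitations should be noted. The payoff $c^tx$ with random $c$ is not jointly concave and is not covered. Also, the new utilities are defined on proper subintervals of the line: on the whole line, only exponential and linear utilities qualify.

Section 2 proves the characterization, and section 3 applies it to (CE-D). Section 4 describes the class and establishes the examples. Small risks are treated in section 5.

## 2. THE CONCAVITY CRITERION

Throughout, $I$ is an open interval and $\mathcal U$ is the class of continuously differentiable $u:I\to R$ with $u'>0$. Concavity of $u$ is not assumed. We write $\Delta=\{(a,w)\in I^2:a\le w\}$.

A random vector $\xi$ is *log-concave* if

$$\Pr(\xi\in(1-\theta)A_0+\theta A_1)\ge\Pr(\xi\in A_0)^{1-\theta}\Pr(\xi\in A_1)^\theta\tag{2.1}$$

for all compact convex sets $A_0,A_1$ and all $0<\theta<1$. By [11], this is so whenever $\xi$ has a log-concave density. We call $(f,\xi)$ *admissible* on a convex set $X$ if

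(i) $\xi$ is log-concave and takes its values in a convex Borel set $\Xi$;

(ii) $f:X\times\Xi\to I$ is jointly concave and Borel in $\xi$, and $E|u(f(x,\xi))|<\infty$ for all $x\in X$.

Fix a log-concave random variable $\zeta\ge0$ such that $\Pr(\zeta<s)/s$ has a finite positive limit as $s\downarrow0$. A uniform variable on $[0,1]$ or an exponential variable will do.

**Theorem 2.1.** *For $u\in\mathcal U$ the following are equivalent.*

*(a) $V(x)=u^{-1}Eu(f(x,\xi))$ is concave for every admissible pair $(f,\xi)$, in all dimensions.*

*(b) For every $h>0$, the function $(a,w)\mapsto C(\min\{a+h\zeta,w\})$ is concave on $\Delta$.*

*(c) The function $K$ in (1.2) is convex on $\Delta$.*

A utility with these properties will be called an *LC-utility*. The payoff in (b) is that of an inventory problem: $\zeta$ is the demand, $h$ is the selling price, and $a$ and $w$ are the final wealth when nothing is sold and when everything is sold.

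Three lemmas prepare the proof. Fix $\theta\in(0,1)$. A bar denotes the average, with weights $1-\theta$ and $\theta$, of the quantities indexed by $0$ and $1$. Given weights $\varepsilon_1,\dots,\varepsilon_N>0$ and knots $s=(s_1\le\dots\le s_N)$, put

$$H(t;s)=\sum_{j=1}^N\varepsilon_j(t-s_j)_+ .$$

The case $N=0$, $H=0$, is allowed. We shall average ordered knots. This is McCann's displacement interpolation [10], applied to the measure $H''$.

**Lemma 2.1.** *For $i=0,1$, let $g_i$ be continuous, convex and nonnegative on $[a_i,w_i]$, with $g_i(a_i)=0$. Let $\eta>0$. There are common weights $\varepsilon_j$, and ordered knots $s^{(i)}$ in $[a_i,w_i]$, such that*

*(i) $g_i\le H(\cdot\,;s^{(i)})\le g_i+\eta$ on $[a_i,w_i]$;*

*(ii) each $t\in[\bar a,\bar w]$ can be written as $(1-\theta)t_0+\theta t_1$, with $t_i\in[a_i,w_i]$ and*

$$(1-\theta)g_0(t_0)+\theta g_1(t_1)\le H(t;\bar s).$$

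**Proof:** (i) Interpolate $g_i$ linearly on a grid fine enough that the interpolant lies between $g_i$ and $g_i+\eta$. Its slopes are nonnegative and nondecreasing. List the positive slopes of both interpolants together as $\lambda_1<\dots<\lambda_N$, and put $\varepsilon_j=\lambda_j-\lambda_{j-1}$, with $\lambda_0=0$. Let $s_j^{(i)}$ be the first point where the right slope of the $i$-th interpolant is at least $\lambda_j$, or $w_i$ if there is none. That interpolant is then $H(\cdot\,;s^{(i)})$.

(ii) Put $s_0^{(i)}=a_i$ and $s_{N+1}^{(i)}=w_i$. Write $t=(1-\rho)\bar s_k+\rho\bar s_{k+1}$ with $0\le k\le N$ and $0\le\rho\le1$, and take $t_i=(1-\rho)s_k^{(i)}+\rho s_{k+1}^{(i)}$. Then

$$H(t_i;s^{(i)})=\sum_{j\le k}\varepsilon_j(t_i-s_j^{(i)}),\qquad H(t;\bar s)=\sum_{j\le k}\varepsilon_j(t-\bar s_j).$$

So $H(t;\bar s)$ is the average of the numbers $H(t_i;s^{(i)})$, and (i) applies. □

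The next lemma is the key step. It shows that condition (c) persists when $u'(t)$ is multiplied by $e^{-\lambda t}$.

**Lemma 2.2.** *If $K$ is convex on $\Delta$, then for every $\lambda\ge0$ so is*

$$K_\lambda(a,w)=\frac1{u'(w)}\int_a^w(t-a)\,e^{\lambda(w-t)}u'(t)\,dt .$$

**Proof:** Expanding the exponential gives $K_\lambda=\sum_{k\ge0}\lambda^kF_k$, where

$$F_k(a,w)=\frac1{u'(w)}\int_a^w(t-a)\frac{(w-t)^k}{k!}\,u'(t)\,dt .$$

It is enough to prove that every $F_k$ is convex. We have $F_0=K$, and Fubini's theorem gives

$$F_{k+1}(a,w)=\frac1{u'(w)}\int_a^wF_k(a,t)\,u'(t)\,dt.\tag{2.2}$$

Assume that $F_k$ is convex, and take $(a_i,w_i)\in\Delta$. Apply Lemma 2.1 to $g_i=F_k(a_i,\cdot)$. By part (ii) and the joint convexity of $F_k$, we have $F_k(\bar a,t)\le H(t;\bar s)$ on $[\bar a,\bar w]$. Hence, by (2.2) and the convexity of $K$,

$$F_{k+1}(\bar a,\bar w)\le\sum_j\varepsilon_jK(\bar s_j,\bar w)\le(1-\theta)\sum_j\varepsilon_jK(s_j^{(0)},w_0)+\theta\sum_j\varepsilon_jK(s_j^{(1)},w_1).$$

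By part (i),

$$\sum_j\varepsilon_jK(s_j^{(i)},w_i)=\frac1{u'(w_i)}\int_{a_i}^{w_i}H(t;s^{(i)})u'(t)\,dt\le F_{k+1}(a_i,w_i)+\eta\,\frac{u(w_i)-u(a_i)}{u'(w_i)} .$$

Letting $\eta\downarrow0$ shows that $F_{k+1}$ is convex. □

For a random variable $Y$ with values in $[a,w]\subset I$, we shall repeatedly use

$$Eu(Y)=u(a)+\int_a^wu'(t)\Pr(Y\ge t)\,dt.\tag{2.3}$$

Given points $s_1\le\dots\le s_N\le w$ of $I$, let $Y(s,w)$ be a random variable with

$$\Pr(Y(s,w)\ge t)=\begin{cases}e^{-H(t;s)}&t\le w,\\ 0&t>w.\end{cases}$$

**Lemma 2.3.** *If $K$ is convex on $\Delta$ then, for fixed weights, $C(Y(s,w))$ is concave on $\{(s,w)\in I^{N+1}:s_1\le\dots\le s_N\le w\}$.*

**Proof:** We remove the knots one at a time, lowering $w$ so that the expected utility is unchanged.

(i) Put

$$S(\mu;a,z)=\int_a^ze^{-\mu(t-a)}u'(t)\,dt .$$

For $z\ge a$, its partial derivatives satisfy

$$S_z>0,\qquad S_\mu=-K_\mu(a,z)\,S_z\le0.\tag{2.4}$$

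Fix $\lambda>0$. For $0\le\mu\le\lambda$ and $(a,w)\in\Delta$, there is a unique $Z_\mu(a,w)\in[a,w]$ with

$$S(\mu;a,Z_\mu(a,w))=S(\lambda;a,w).\tag{2.5}$$

We claim that $Z_\mu$ is concave on $\Delta$.

Let $z_i(\mu)=Z_\mu(a_i,w_i)$, so that $z_i(\lambda)=w_i$. The implicit function theorem and (2.4) give $z_i'(\mu)=K_\mu(a_i,z_i(\mu))$. By Lemma 2.2, $\bar z'(\mu)\ge K_\mu(\bar a,\bar z(\mu))$. Therefore

$$\frac d{d\mu}S(\mu;\bar a,\bar z(\mu))=S_z\cdot\big[\bar z'(\mu)-K_\mu(\bar a,\bar z(\mu))\big]\ge0 .$$

It follows that $S(\mu;\bar a,\bar z(\mu))\le S(\lambda;\bar a,\bar w)$. Since $S_z>0$, this means $\bar z(\mu)\le Z_\mu(\bar a,\bar w)$, which proves the claim.

(ii) We use induction on $N$. For $N=0$ the certainty equivalent is $w$. For $N\ge1$, let

$$s'=(s_1,\dots,s_{N-1}),\qquad \lambda=\varepsilon_1+\dots+\varepsilon_N,\qquad \mu=\lambda-\varepsilon_N .$$

The functions $H(\cdot\,;s)$ and $H(\cdot\,;s')$ agree up to $s_N$. Beyond $s_N$ they are affine, with slopes $\lambda$ and $\mu$. By (2.3) and (2.5),

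$$C(Y(s,w))=C\big(Y(s',Z_\mu(s_N,w))\big).$$

Now $C(Y(s',z))$ is concave by the induction hypothesis and is nondecreasing in $z$. Also $Z_\mu(s_N,w)$ is concave and is at least $s_N$. So the composition is concave. □

**Proof of Theorem 2.1:** Statement (b) is a special case of (a).

*(b) implies (c).* Let $\kappa=\lim_{s\downarrow0}\Pr(\zeta<s)/s$. By (2.3), as $h\to\infty$,

$$Eu(\min\{a+h\zeta,w\})=u(w)-\int_a^wu'(t)\Pr\Big(\zeta<\frac{t-a}h\Big)dt=u(w)-\frac\kappa h\,u'(w)K(a,w)+o(1/h).$$

Hence

$$K(a,w)=\lim_{h\to\infty}\frac h\kappa\big[w-C(\min\{a+h\zeta,w\})\big],$$

which is a pointwise limit of convex functions.

*(c) implies (a).* Take $x_0,x_1\in X$, and put

$$Y_i=f(x_i,\xi),\qquad Y=f(\bar x,\xi),\qquad G_i(t)=\Pr(Y_i\ge t),\qquad G(t)=\Pr(Y\ge t).$$

(i) We start with the usual passage to level sets. The sets $\{f(x_i,\cdot)\ge t_i\}$ are convex, and their average lies in $\{f(\bar x,\cdot)\ge\bar t\}$. Approximating them from inside by compact convex sets, we obtain from (2.1)

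$$G(\bar t)\ge G_0(t_0)^{1-\theta}G_1(t_1)^\theta.\tag{2.6}$$

The same argument with $x_0=x_1$ shows that each $G_i$ is log-concave.

(ii) Choose $a,w_0,w_1\in I$ with $a<w_i<\operatorname{ess\,sup}Y_i$. The functions

$$g_i(t)=\log G_i(a)-\log G_i(t)$$

satisfy the hypotheses of Lemma 2.1 on $[a,w_i]$. Take the weights and knots given by that lemma, and put $\pi=G_0(a)^{1-\theta}G_1(a)^\theta$. Part (ii) of the lemma and (2.6) give

$$G(t)\ge\pi\,e^{-H(t;\bar s)}\qquad(a\le t\le\bar w).\tag{2.7}$$

Let $q_Y$ be the quantile function of $Y$. If $\alpha$ is uniform on $(1-\pi,1)$, then $\Pr(q_Y(\alpha)\ge t)=\min\{1,G(t)/\pi\}$. By (2.7), $q_Y(\alpha)$ is stochastically larger than $Y(\bar s,\bar w)$. Lemma 2.3 therefore yields

$$\frac1\pi\int_{1-\pi}^1u(q_Y(\alpha))\,d\alpha\ \ge\ u\Big((1-\theta)\,C(Y(s^{(0)},w_0))+\theta\,C(Y(s^{(1)},w_1))\Big).\tag{2.8}$$

(iii) The left side of (2.8) does not depend on $\eta$, $w_0$ or $w_1$. By (2.3) and Lemma 2.1(i), as $\eta\downarrow0$,

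$$Eu(Y(s^{(i)},w_i))\to E\big[u(\min\{Y_i,w_i\})\mid Y_i\ge a\big].$$

Next let $w_i\uparrow\operatorname{ess\,sup}Y_i$, and finally let $a\downarrow\inf I$. By integrability these expectations tend to $Eu(Y_i)$. At the same time $\pi\to1$, so the left side of (2.8) tends to $Eu(Y)$. Thus $C(Y)\ge(1-\theta)C(Y_0)+\theta C(Y_1)$. □

**Remark 2.1.** For a CRT-utility, $C$ is a monotone concave functional of the random payoff [3], [7], so (b) holds. If $u'(t)=e^{-rt}$ with a constant $r$ of either sign, then $K(a,w)=k(w-a)$ with $k''(D)=e^{rD}>0$, so (c) holds. The case $r=-1$ is Prékopa's theorem, obtained here from the set inequality (2.1).

**Remark 2.2.** The class of distributions in (a) cannot be enlarged. Take $u(t)=e^t$ and $X=[0,1]$. Let $f$ be $-M$ times the distance from $(x,\xi)$ to the convex hull of $(\{0\}\times A_0)\cup(\{1\}\times A_1)$. As $M\to\infty$, the concavity of $V$ becomes (2.1).

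## 3. THE DUAL PROBLEM: WHEN THERE IS NO GAP

Call (CE-P) *regular* if $f$ has the form (1.1), the pair $(f,\xi)$ is admissible on the polytope $X$, and some point of the relative interior of $X$ satisfies $Ax\le b$.

**Theorem 3.1.** *Let $u\in\mathcal U$.*

*(i) If $u$ is an LC-utility, then $\sup\text{(CE-P)}=\min\text{(CE-D)}$ for every regular program.*

*(ii) Otherwise there is a regular program, with one decision variable and one uniform random variable, for which $\sup\text{(CE-P)}<\inf\text{(CE-D)}$.*

**Proof:** (i) By Theorem 2.1, $V$ is a finite concave function on the polytope $X$. In particular it is bounded above. A concave program with a finite value, affine constraints and a feasible point in the relative interior of its domain has a Lagrange multiplier vector [13, Theorem 28.2]. That vector solves (CE-D) with no gap.

(ii) Let $\zeta$ be uniform on $[0,1]$. Since (b) fails, there are $h>0$, points $(a_i,w_i)\in\Delta$ and $\theta\in(0,1)$ such that the payoff

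$$\max\{z:\ z\le a_0+(a_1-a_0)x+h\zeta,\ \ z\le w_0+(w_1-w_0)x\},\qquad x\in X=[0,1],$$

has $V(\theta)<(1-\theta)V(0)+\theta V(1)$. Let $Ax\le b$ consist of $x\le\theta$ and $-x\le-\theta$. This program is regular, and its value is $V(\theta)$.

For any $y\ge0$, averaging the Lagrangian over $x=0$ and $x=1$ gives

$$b^ty+P_u(y)\ge(1-\theta)V(0)+\theta V(1)>V(\theta).\qquad\square$$

**Remark 3.1.** Theorem 2.1 can also be applied stage by stage. Consider the recursion

$$J_k(s)=\sup_{x:(s,x)\in X_k}u_k^{-1}Eu_k\big(f_k(s,x,\xi_k)+J_{k+1}(\ell_k(s,x,\xi_k))\big).$$

Let $X_k$ be convex, $f_k$ and the terminal value concave, $\ell_k$ affine and $\xi_k$ log-concave. Suppose that the payoffs stay in the domain of $u_k$ and have integrable utility. If each $u_k$ is an LC-utility, then every $J_k$ is concave, because maximization over $x$ preserves joint concavity. The utilities may differ between stages and need not be concave.

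## 4. THE CLASS OF LC-UTILITIES

The LC property is preserved by restriction to a subinterval, and by increasing affine changes of $u$ or of its argument.

**Theorem 4.1.** *Let $u$ be an LC-utility on $I$.*

*(i) For $\lambda\ge0$, a utility with derivative $e^{-\lambda t}u'(t)$ is also an LC-utility.*

*(ii) If $u$ is twice differentiable, then $r$ is convex.*

*(iii) If $I=R$, then $u$ is exponential or linear.*

**Proof:** (i) The function (1.2) of the new utility is $K_\lambda$, so Lemma 2.2 applies.

(ii) Since $u'(w-y)/u'(w)=1+r(w)y+o(y)$, we have

$$r(w)=\lim_{D\downarrow0}\frac6{D^3}\Big[K(w-D,w)-\frac{D^2}2\Big].$$

This is a limit of convex functions of $w$.

(iii) The function $K$ vanishes on the diagonal. For real $\delta$, average $(a,w)$ with the diagonal point whose coordinates are $\delta/(1-\theta)$. Convexity gives

$$K(\theta a+\delta,\theta w+\delta)\le\theta K(a,w).$$

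Letting $\theta\uparrow1$, we get $K(a+\delta,w+\delta)\le K(a,w)$. As $\delta$ may have either sign, equality holds. Hence $K_{aa}=u'(a)/u'(w)$ depends only on $w-a$, and the continuous function $\log u'$ is affine. □

For smooth utilities the criterion can be written as an explicit inequality. Put $v=1/u'$, so that $r=v'/v$. For $(a,w)\in\Delta$ write

$$U=u(w)-u(a),\qquad M=\int_a^w(t-a)u'(t)\,dt .$$

**Lemma 4.1.** *Let $u\in\mathcal U$ be of class $C^3$. Then $u$ is an LC-utility if and only if, on $\Delta$,*

$$\Gamma(a,w):=1+r(w)(w-a)+v''(w)M-(1+v'(w)U)^2\,\frac{v(a)}{v(w)}\ge0.\tag{4.1}$$

*A sufficient condition is that, on $\Delta$,*

$$\Theta(a,w):=(1+v'(w)U)^2\,v'(a)-v'(w)-v(w)^3u'''(w)\,U\ge0.\tag{4.2}$$

**Proof:** From $K=v(w)M$ we get

$$K_{aa}=\frac{v(w)}{v(a)}>0,\qquad K_{aw}=-1-v'(w)U,\qquad K_{ww}=1+r(w)(w-a)+v''(w)M .$$

Thus $\Gamma=K_{ww}-K_{aw}^2/K_{aa}$, which proves the first assertion. For the second, use $M_a=-U$, $U_a=-1/v(a)$ and $v^3u'''=2v'^2-vv''$. They give $\Gamma_a=-\Theta/v(w)$. Since $\Gamma(w,w)=0$, (4.2) implies (4.1). □

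We apply the lemma to two families.

**Theorem 4.2.** *Let $u'(t)=e^{-\alpha t}+Be^{-\beta t}$, where $B>0$ and $-\beta\le\alpha<\beta$. Then $u$ is an LC-utility on $I$ if and only if*

$$Be^{-\beta t}\le e^{-\alpha t}\quad\text{for all }t\in I.\tag{4.3}$$

**Proof:** (i) First take $u=\sinh$ on $(0,\infty)$, and put $p=\sinh a$, $q=\sinh w$. Then

$$v'(a)=-\frac p{1+p^2},\qquad v'(w)=-\frac q{1+q^2},\qquad v(w)^3u'''(w)=\frac1{1+q^2},\qquad U=q-p .$$

Substitution in (4.2) gives

$$\Theta=\frac p{1+q^2}\Big[1-\frac{(1+pq)^2}{(1+p^2)(1+q^2)}\Big]=\frac{p\,(q-p)^2}{(1+p^2)(1+q^2)^2}\ge0 .$$

So $\sinh$ is an LC-utility on $(0,\infty)$.

(ii) In general, let $\lambda=(\alpha+\beta)/2\ge0$ and $\kappa=(\beta-\alpha)/2$. Let $t_0$ be the point where the two sides of (4.3) are equal. Then $u'$ is a positive multiple of $e^{-\lambda t}\cosh\kappa(t-t_0)$, and (4.3) says that $I\subset(t_0,\infty)$. Sufficiency follows from step (i) and Theorem 4.1(i).

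Conversely, $r(t)=\lambda-\kappa\tanh\kappa(t-t_0)$ is strictly concave for $t<t_0$. Necessity follows from Theorem 4.1(ii). □

For $\alpha\ge0$ these are one-switch utilities in the sense of Bell [1]. Their risk tolerance is concave only where $Be^{-\beta t}\le(\alpha/\beta)e^{-\alpha t}$, and so nowhere when $\alpha=0$. For $-\beta<\alpha<0$, the utility on $(t_0,\infty)$ is risk averse at low wealth and risk seeking at high wealth.

The case $\alpha=-\beta$ gives the concavity of $\operatorname{arsinh}E\sinh f$ for admissible $f>0$. Prékopa's theorem, applied to the same integrand, gives the concavity of $\log E\sinh f$. That conclusion is weaker, since $\log\sinh$ is increasing and concave.

**Theorem 4.3.** *Let $I=(0,\infty)$ and $u'(t)=\int t^{-\beta}\,d\nu(\beta)$, where $\nu$ is a finite nonzero positive measure.*

*(i) If $\nu$ is supported in $[\gamma,\gamma+1]$ for some $\gamma\ge0$, then $u$ is an LC-utility.*

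*(ii) Suppose that $\nu$ has finite support, with extreme points $\beta_-\ge0$ and $\beta_+\ge2$. Then $u$ is an LC-utility if and only if $\beta_+-\beta_-\le1$.*

**Proof:** (i) We verify (4.2). Rescaling $t$ and $u$ preserves both the family and the sign of $\Theta$. So we may take $w=1$ and $u'(1)=1$.

Let $R(t)$ and $\sigma^2(t)$ be the mean and variance of $\beta$ under the probability measure proportional to $t^{-\beta}d\nu$. Then $R(t)=t\,r(t)$ and $R'(t)=-\sigma^2(t)/t$. Write

$$R=R(1),\qquad \sigma^2=\sigma^2(1),\qquad m=R-\gamma\in[0,1].$$

The support assumption gives

$$\sigma^2\le m(1-m)\le\tfrac14.\tag{4.4}$$

We may assume $R>0$, since otherwise $u$ is linear. As $u'''(1)=R^2+R+\sigma^2$, inequality (4.2) reads

$$(1+RU)^2\ge\big[R+(R^2+R+\sigma^2)U\big]\,\frac{a\,u'(a)}{R(a)}.\tag{4.5}$$

We have $(t\,u'(t))'=(1-R(t))u'(t)$, and $R(t)\le R(a)$ for $t\ge a$. Integration over $[a,1]$ gives $a\,u'(a)\le1+(R(a)-1)U$, that is,

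$$\frac{a\,u'(a)}{R(a)}\le U+\frac{1-U}\rho\tag{4.6}$$

with $\rho=R(a)$. If $U\ge1$, then (4.6) also holds with $\rho=\gamma+1\ge R(a)$. Inserting (4.6) in (4.5) and multiplying by $\rho$, we see that it suffices to show

$$Q(\rho):=\rho\big[1+RU-(R+\sigma^2)U^2\big]-(1-U)\big[R+(R^2+R+\sigma^2)U\big]\ge0$$

for a value of $\rho$ satisfying (4.6).

*Case $U\ge1$.* Here

$$Q(\gamma+1)=(1-m)+\big[R(1-m)-\sigma^2\big]U+\big[Rm-\gamma\sigma^2\big]U^2 .$$

All three coefficients are nonnegative, by (4.4) and $R\ge\max\{m,\gamma\}$.

*Case $U<1$.* Put $d=R(a)-R$ and $D=1-a$. Then

$$Q(R(a))=d\big[1+RU(1-U)-\sigma^2U^2\big]-\sigma^2U+\big[\sigma^2+R(1-\sigma^2)\big]U^2.\tag{4.7}$$

By (4.4), the first bracket is at least $1-U/4$. The second is at least $(\gamma+2)\sigma^2$, because $\gamma(1-\sigma^2)\ge\gamma\sigma^2$ and $m(1-\sigma^2)\ge m(1-m)\ge\sigma^2$.

To bound $d$, note that $-t\,(\sigma^2)'(t)$ is the third central moment of $\beta$. Its absolute value is at most $\sigma^2(t)$, since the support has length at most one. Hence $\sigma^2(t)\ge t\sigma^2$ on $(0,1]$, and so $d\ge\sigma^2D$.

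To bound $D$, note that $1\le u'(t)\le t^{-\gamma-1}$ on $(0,1]$. Thus $D\le U$. Regarding $D$ as a function of $U$, we also have

$$\frac{dD}{dU}=\frac1{u'(a)}\ge(1-D)^{\gamma+1}\ge1-(\gamma+1)U,$$

so that $D\ge U-(\gamma+1)U^2/2$. With these bounds, (4.7) gives

$$Q(R(a))\ge\sigma^2\Big[D-\frac{U^2}4-U+(\gamma+2)U^2\Big]\ge\sigma^2U^2\Big[\gamma+2-\frac{\gamma+1}2-\frac14\Big]\ge0 .$$

(ii) Sufficiency is part (i). For necessity, fix $w$ and let $a\downarrow0$. If $k$ is the mass of $\nu$ at $\beta_+$, then

$$v(a)\sim\frac{a^{\beta_+}}k,\qquad U\sim\frac{k\,a^{1-\beta_+}}{\beta_+-1},\qquad M\sim\begin{cases}\dfrac{k\,a^{2-\beta_+}}{(\beta_+-1)(\beta_+-2)}&\beta_+>2,\\[2ex] k\log(1/a)&\beta_+=2.\end{cases}$$

In both cases $M\to\infty$ and $U^2v(a)/M\to(\beta_+-2)/(\beta_+-1)$. Dividing (4.1) by $M$ and passing to the limit gives

$$v(w)\,v''(w)\ge\frac{\beta_+-2}{\beta_+-1}\,v'(w)^2\qquad\text{for all }w>0 .$$

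This says that $v^{1/(\beta_+-1)}$ is convex. Being strictly increasing, it grows at least linearly. But $v(w)$ is of order $w^{\beta_-}$ as $w\to\infty$. Hence $\beta_-\ge\beta_+-1$. □

None of the utilities in Theorem 4.3 is a CRT-utility unless $\nu$ is concentrated at one point. Otherwise the risk tolerance $t/R(t)$ vanishes at $0$ while its ratio to $t$ is strictly increasing, so it is not concave.

## 5. SMALL RISKS

For $r>0$, the CRT condition is the differential inequality $r''\ge2r'^2/r$. Under log-concavity, and for payoffs confined to a short interval, the threshold $2r'^2/r$ drops to zero and the sign of $r$ plays no role.

**Proposition 5.1.** *Let $u\in\mathcal U$ be of class $C^4$, and let $t_0\in I$. If $r''(t_0)>0$, then $u$ is an LC-utility on some interval around $t_0$. If $r''(t_0)<0$, it is an LC-utility on no such interval.*

**Proof:** The second assertion follows from Theorem 4.1(ii). For the first, differentiate (4.2) in $a$, using $U_a=-1/v(a)$ and $v^3u'''=2v'^2-vv''$. At $a=w$ we obtain

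$$\Theta=\Theta_a=0,\qquad \Theta_{aa}=v'''-\frac{3v'v''}v+\frac{2v'^3}{v^2}=v\,r'' .$$

By continuity, $\Theta_{aa}(a,w)>0$ for all $a\le w$ in some interval around $t_0$. Taylor's formula in $a$ gives $\Theta\ge0$ there, and Lemma 4.1 applies. □

It follows that Theorem 2.1(c) cannot be replaced by a pointwise condition on the derivatives of $u$. The utility with $u'(t)=e^{-t^3/3}$ has $r(t)=t^2$, so it is an LC-utility near every point. By Theorem 4.1(iii), it is not an LC-utility on the whole line.

## REFERENCES

[1] Bell, D.E.: "One-switch utility functions and a measure of risk", Manag. Sci., 34, 1988, pp. 1416-1424.

[2] Ben-Tal, A. and Teboulle, M.: "The duality between expected utility and penalty in stochastic linear programming", Research Report CCS 478, Center for Cybernetic Studies, The University of Texas at Austin, 1983.

[3] Ben-Tal, A. and Teboulle, M.: "Expected utility, penalty functions, and duality in stochastic nonlinear programming", Manag. Sci., 32, 1986, pp. 1445-1466.

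[4] Borell, C.: "Convex set functions in d-space", Period. Math. Hungar., 6, 1975, pp. 111-136.

[5] Brascamp, H.J. and Lieb, E.H.: "On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation", J. Funct. Anal., 22, 1976, pp. 366-389.

[6] Ehrhard, A.: "Symétrisation dans l'espace de Gauss", Math. Scand., 53, 1983, pp. 281-301.

[7] Hardy, G.H., Littlewood, J.E. and Pólya, G.: Inequalities, Cambridge University Press, Cambridge, 1934.

[8] Ishige, K., Salani, P. and Takatsu, A.: "Characterization of F-concavity preserved by the Dirichlet heat flow", Trans. Amer. Math. Soc., 377, 2024.

[9] Ivanisvili, P.: "A boundary value problem and the Ehrhard inequality", Studia Math., 246, 2019.

[10] McCann, R.J.: "A convexity principle for interacting gases", Adv. Math., 128, 1997, pp. 153-179.

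[11] Prékopa, A.: "Logarithmic concave measures with application to stochastic programming", Acta Sci. Math. (Szeged), 32, 1971, pp. 301-316.

[12] Prékopa, A.: "On logarithmic concave measures and functions", Acta Sci. Math. (Szeged), 34, 1973, pp. 335-343.

[13] Rockafellar, R.T.: Convex Analysis, Princeton University Press, Princeton, N.J., 1970.

[14] Zobel, M. and Munk, A.: "Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions", arXiv:2611.30633, 2026.
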